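# LOSS EFFICIENCY OF A GENERALIZED INFORMATION CRITERION OUTSIDE A SPARSE SET OF SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Niu and Ang selected tracking portfolios by an extended generalized information criterion (EGIC). Their theorem on its consistency and loss efficiency assumes a fixed number $m$ of stocks, stationary Gaussian errors, and that the risk of every incorrect model dominates the penalty $\lambda$. We remove this separation condition at the price of an exceptional set of sample sizes, and we determine how large that set can be.

For fixed $m$, we assume bounded error covariance matrices, a crude covariance estimate, and information that grows faster than the diverging penalty. EGIC is then consistent when a correct model exists. For every mean, it is loss efficient outside $O(\log\lambda)$ periods in which the information doubles. No consistent procedure can dispense with an exceptional set.

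For arbitrary $m$, we assume Gaussian errors, well-conditioned true and estimated covariances, a regular design, and $\lambda$ above a multiple of $\log m$. The exceptional sample sizes $\tau$ then satisfy $\sum 1/\tau=O\{m\log(1+\lambda/m)+\lambda\log(1+m/\lambda)\}$ uniformly in the mean, and this order is attained. In this setting, the penalty $\sqrt{\log\tau}$ is uniformly loss efficient over all subsets at logarithmically almost all $\tau\in[\sqrt T,T]$ if $\log m=o(\sqrt{\log T})$. On an orthogonal design with $m=o(\sqrt T)$, this condition is necessary for every procedure, and the exact threshold for the BIC penalty is $m=o(\log T)$.

**Key words and phrases:** All-subsets selection, constrained linear models, dependent errors, logarithmic measure, loss efficiency, tracking portfolios.

## 1. Introduction

An investor who wants to reproduce the return of a target with $m$ available stocks must decide which of them to hold. Each of the $2^m-1$ choices is a linear regression whose coefficients sum to one, so the decision is a model selection problem. A procedure is loss efficient if it tracks the target's mean asymptotically as well as the best of these portfolios. Little is known in advance about that mean, and a guarantee should ask as little of it as possible.

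Nishii (1984) and Rao and Wu (1989) studied the consistency of the generalized information criterion. Shao (1997), building on Li (1987), proved its loss efficiency when the misspecification errors of incorrect models stay away from zero. Zhang, Niu and Ang (2005, Theorem 3.2) treated constrained models with stationary Gaussian errors and fixed $m$. They weakened Shao's requirement to the separation condition (3.2) below, which still restricts the unknown mean.

Later work has taken several directions.

- Chen and Chen (2008), Kim, Kwon and Choi (2012) and Zhang, Liu and Yang (2026) prove consistency for large $m$ under separation conditions.
- The oracle inequalities of Birgé and Massart (2001), and of Caron, Dedecker and Michel (2021) for dependent errors, hold for every mean. Over all subsets they charge a multiple of $\log m$ per covariate, a factor that cannot be avoided at a given sample size (Foster and George (1994)).
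- Liu and Yang (2011) and Ding, Tarokh and Yang (2018) combine consistency and efficiency under regularity conditions on the true model.
- Yang (2005) and Leeb and Pötscher (2008) show that consistent selection has poor worst-case risk.

In these negative results the unfavorable mean is chosen anew for each sample size. We ask at how many sample sizes a single mean can be unfavorable.

For fixed $m$, Theorem 3.1 replaces the separation condition by a condition on the design alone. It allows non-Gaussian, nonstationary errors with bounded covariance matrices. The exceptional sample sizes occupy $O(\log\lambda)$ doubling periods, and there are none under separation. Theorem 3.2 covers any $m$, for Gaussian errors and regular designs. It compares the criterion with the realized loss of the best subset, with leading constant one, and bounds the exceptional set uniformly in the mean. Lower bounds show that this order is exact and identify the largest number of stocks that any procedure can handle. To our knowledge, these counts and thresholds are new.

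Some of the tools are classical. Lemma 3.1 is related to Hardy's inequality and to the recursive residuals of Brown, Durbin and Evans (1975). Discarding the scales at which a monotone function grows quickly is the idea of Borel's growth lemma (see Hayman (1964)). The lower bound for general procedures uses a standard multiple-hypothesis argument (see Tsybakov (2009)).

Section 2 sets up the model. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 applies them to the choice of penalty, and Section 6 discusses limitations. The proofs are in the Appendix.

## 2. Statistical Model

The target has return $y_t=\mu_t+e_t$ in period $t$, where $E(e_t)=0$. Stock $j$ has return $x_{jt}$, for $j=1,\dots,m$ with $m\ge2$. The $\mu_t$ and $x_{jt}$ are nonrandom. At date $\tau$ the first $\tau$ periods have been observed. They form the vectors $y_\tau,\mu_\tau,e_\tau$ and the matrix $X_\tau=(x_1,\dots,x_m)$, which has rank $m$ at all dates considered. Let $\Psi_\tau$ be the covariance matrix of $e_\tau$, and let $l$ denote a vector of ones.

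Let $V$ be the collection of nonempty subsets of $f=\{1,\dots,m\}$. Model $v\in V$ is the affine space
$$\{X_\tau\beta:\ l'\beta=1,\ \beta_j=0\text{ for }j\notin v\}.$$
Write $\mu_\tau(v)$ and $\hat\mu_\tau(v)$ for the projections of $\mu_\tau$ and $y_\tau$ onto it. Then $\hat\mu_\tau(v)=\mu_\tau(v)+H_\tau(v)e_\tau$, where $H_\tau(v)$ is an orthogonal projection of rank $|v|-1$. If $v\subset w$, then $H_\tau(w)-H_\tau(v)$ is also an orthogonal projection. Put
$$B_\tau=\|\mu_\tau-\mu_\tau(f)\|^2,\qquad a_\tau(v)=\|\mu_\tau(f)-\mu_\tau(v)\|^2 .$$
Thus $B_\tau$ is the misspecification error common to all portfolios, and $a_\tau(v)$ is the further error from holding only $v$. The average squared error loss $L_\tau(v)=\|\mu_\tau-\hat\mu_\tau(v)\|^2/\tau$ satisfies
$$\tau L_\tau(v)=B_\tau+a_\tau(v)+\|H_\tau(v)e_\tau\|^2. \tag{2.1}$$
Let $R_\tau(v)=EL_\tau(v)$ and $L^*_\tau=\min_{v\in V}L_\tau(v)$. For a procedure that selects $\check v_\tau$ from the data at date $\tau$, put
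$$p_\tau(\eta)=P\{L_\tau(\check v_\tau)>(1+\eta)L^*_\tau\}.$$
The procedure is *asymptotically loss efficient* if $p_\tau(\eta)\to0$ for every $\eta>0$.

A model is *correct* if one of its weight vectors $\beta$ gives $\mu_\tau=X_\tau\beta$ for all $\tau$. A procedure is *consistent* if, with probability tending to one, it selects the smallest correct model and that model minimizes $L_\tau$.

The information in the design is measured by
$$\rho_\tau=\min\{\|X_\tau d\|^2:\ l'd=0,\ \|d\|=1\}.$$
We say that *information doubles* from $\tau$ to $\tau'$ if $\|X_{\tau'}d\|^2\ge2\|X_\tau d\|^2$ whenever $l'd=0$. Let $\tau^+$ be the first such date, or $\infty$ if there is none. We call $[\tau,\tau^+)$ a *doubling period*. The *logarithmic measure* of a set $E$ of dates is $\operatorname{lm}(E)=\sum_{\tau\in E}1/\tau$.

## 3. EGIC and its Asymptotic Properties

The EGIC of Zhang, Niu and Ang (2005) selects a minimizer $\check v_\tau$ of
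$$\Phi_\tau(v)=\frac{\|y_\tau-\hat\mu_\tau(v)\|^2+\lambda_\tau\operatorname{tr}(\hat\Psi_\tau H_\tau(v))}{\tau}. \tag{3.1}$$
Here $\lambda_\tau>0$ is nonrandom, and the symmetric matrix $\hat\Psi_\tau$ may depend on the data. Their separation condition is
$$\lambda_\tau/\{\tau R_\tau(v)\}\to0\quad\text{for every incorrect }v. \tag{3.2}$$

The following deterministic fact takes its place. It holds for every mean and design.

**Lemma 3.1.** *For each $v$, the quantity $Q_\tau(v)=4B_\tau+a_\tau(v)$ is nondecreasing in $\tau$. If information doubles from $\tau$ to $\tau'$, then*
$$Q_{\tau'}(v)\ge Q_\tau(v)+a_\tau(v)/3 .$$

A misspecification error that is large enough to matter therefore forces $Q_\tau(v)$ to grow. It cannot stay both important and undetectable for long.

### 3.1. A fixed number of stocks

We use the following conditions.

**(A1)** The largest eigenvalue of $\Psi_\tau$ is bounded.

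**(A2)** $\lambda_\tau\to\infty$, and $\operatorname{tr}(\hat\Psi_\tau H_\tau(v))=O_p(1)$ for each $v$. For some $c>0$, with probability tending to one, $\operatorname{tr}(\hat\Psi_\tau \Pi)>c\operatorname{tr}(\Psi_\tau \Pi)$ for every $\Pi=H_\tau(w)-H_\tau(v)$ with $v\subsetneq w$.

**(A3)** $\rho_\tau/\lambda_\tau\to\infty$.

**Theorem 3.1.** *Let $m$ be fixed. Assume (A1), (A2), and either (A3) or (3.2).*

*(a) If a correct model exists, EGIC is consistent.*

*(b) If $B_\tau$ is bounded, or if (3.2) holds, EGIC is asymptotically loss efficient.*

*(c) In all cases, for each $\eta\in(0,1]$ there is a nonrandom set $E$ of dates such that $p_\tau(\eta)\to0$ as $\tau\to\infty$ outside $E$. For all large $T$, the set $E\cap[1,T]$ is covered by at most*
$$60\cdot2^m\,\eta^{-1}\log\Big(\max_{\tau\le T}\lambda_\tau\Big)$$
*doubling periods.*

**Remark 3.1.** Condition (A3) involves only the observed returns and the chosen penalty, so under it the mean is unrestricted. Condition (A1) follows from absolutely summable autocovariances. It also holds for covariance stationary GARCH errors, which the theorem of Zhang, Niu and Ang excludes. No consistent estimate of $\Psi_\tau$ is needed: under (A1), the choice $\hat\Psi_\tau=I$ satisfies the trace conditions in (A2).

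**Remark 3.2.** The trace conditions also hold if $\hat\Psi_\tau$ is consistent in operator norm and the spectral density is continuous and positive. Some lower bound of this kind is needed in the earlier theorem too.

To see this, let $m=2$, $x_2=x_1+l$, $\mu_\tau=x_1$, and $e_t=\xi_t-\xi_{t-1}$ with i.i.d. standard normal $\xi_t$. With $H=H_\tau(f)=ll'/\tau$, take $\hat\Psi_\tau=(I-H)\Psi_\tau(I-H)$. This estimate is consistent because $\|\Psi_\tau H\|=(2/\tau)^{1/2}$. However, the penalty vanishes, so EGIC selects $f$ almost surely although $L_\tau(\{1\})=0$.

**Corollary 3.1.** *Let $m$ be fixed and assume (A1) and (A2). Suppose that $X_\tau'X_\tau/\tau$ has a positive definite limit and that $\log\lambda_\tau=o(\log\tau)$. Then, for every mean sequence and every $\eta>0$,*
$$\frac1{\log T}\sum_{\tau\le T}\frac{p_\tau(\eta)}{\tau}\to0 .$$
*For $\lambda_\tau=\log\tau$, the exceptional set has $\operatorname{lm}(E\cap[1,T])=O(\log\log T)$.*

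This follows from Theorem 3.1(c), since (A3) holds and $\tau^+=O(\tau)$.

### 3.2. Many stocks

Now let $m$ be arbitrary and consider the dates $T_0\le\tau\le T$. Assume that the following hold at these dates, for numbers $K\ge2$ and $\lambda$.

**(B1)** $e_\tau$ is Gaussian, and the eigenvalues of $\Psi_\tau$ and $\hat\Psi_\tau$ lie in $[1/K,K]$.

**(B2)** $\rho_\tau\ge\tau/K$, and $\|x_i-x_j\|^2\le K\tau$ for all $i,j$. Information doubles from $\tau$ to $\tau'$ whenever $K\tau\le\tau'\le T$.

**(B3)** $K\le\lambda_\tau\le\lambda$ and $T_0\ge16K^2\lambda$.

Put $u=16K^3\lambda$, and let $S_\tau$ be a nonrandom minimizer of $a_\tau(v)+u|v|$. Define
$$\theta_\tau=\frac{a_\tau(S_\tau)}{B_\tau+r(|S_\tau|)},\qquad r(k)=\max(k-1,\,m^{-2}).$$
The index $\theta_\tau$ compares the signal that is too weak to pay for its penalty with the unavoidable loss. Cui and Yang (2026) use a quantity of the same spirit to compare selection with averaging among nested models. Finally, let
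$$D(m,\lambda)=\int_0^m\log\Big(1+\frac\lambda x\Big)dx=m\log\Big(1+\frac\lambda m\Big)+\lambda\log\Big(1+\frac m\lambda\Big).$$

**Theorem 3.2.** *Assume (B1)–(B3), and put $\alpha_\tau=6m\exp\{-\lambda_\tau/(16K^2)\}$. The following hold for every mean sequence.*

*(a) At each date, with probability at least $1-\alpha_\tau$,*
$$L_\tau(\check v_\tau)\le L^*_\tau+12\,a_\tau(S_\tau)/\tau, \tag{3.3}$$
*and $\check v_\tau=S_\tau$ if $a_\tau(S_\tau)=0$.*

*(b) For $\eta\in(0,1]$, we have $p_\tau(\eta)\le6(K\theta_\tau/\eta)^{1/2}+\alpha_\tau$.*

*(c) For $\varepsilon\in(0,1]$,*
$$\operatorname{lm}\{\tau\in[T_0,T]:\theta_\tau>\varepsilon\}\le C_K\,\varepsilon^{-3}D(m,\lambda),$$
*where $C_K$ depends only on $K$.*

**Remark 3.3.** The benchmark in (3.3) is the smallest realized loss among all subsets, and the remainder has no term of order $\lambda|S_\tau|$. Part (b) gives ordinary loss efficiency with growing $m$ whenever $\theta_\tau\to0$ and $\alpha_\tau\to0$. Part (c) limits the dates at which $\theta_\tau$ fails to be small, by a bound that depends on neither the mean nor the length of the horizon.

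If $\mu_\tau=X_\tau\beta$ and all nonzero weights satisfy $\tau\beta_j^2>Ku$, then (B2) shows that $S_\tau$ is the support of $\beta$. Part (a) then gives a consistency statement of the familiar kind.

**Remark 3.4.** Suppose that $\tau\Sigma/2\preceq X_\tau'X_\tau\preceq2\tau\Sigma$, where $\Sigma$ has bounded diagonal and smallest eigenvalue bounded away from zero. Then (B2) holds. The largest eigenvalue of $\Sigma$ is not restricted, so common market factors are allowed.

## 4. Lower Bounds

In this section the errors are i.i.d. $N(0,1)$, and EGIC is computed with $\hat\Psi_\tau=I$. The first result applies the local-alternative idea of Yang (2005) and Leeb and Pötscher (2008) repeatedly within one mean sequence. It shows that exceptional dates cannot be eliminated.

**Theorem 4.1.** *Let $m=2$ and $x_{2t}=x_{1t}+1$. Suppose that a procedure selects $\{1\}$ with probability tending to one when $\mu_t=x_{1t}$. Then there is a mean sequence with $B_\tau\to\infty$ for which $L_\tau(\check v_\tau)/L^*_\tau\to\infty$ in probability along a subsequence.*

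For many stocks we use the orthogonal design
$$x_{jt}=\sqrt m\ \text{ if }t\equiv j\pmod m,\qquad x_{jt}=0\ \text{ otherwise}. \tag{4.1}$$
For $\tau\ge2m$ its columns satisfy $\tau/2\le\|x_j\|^2\le2\tau$, so (B1) and (B2) hold with $K=8$. Call a date in $[T_0,T]$ *bad* if $p_\tau(1)\ge1/2$.

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that the following hold for the design (4.1), with $T_0\ge Cm$ and $T\ge2T_0$.*

*(a) Suppose that $\lambda_\tau\ge\lambda_0\ge C\log m$ on $[T_0,T]$. For some weight vector $\beta$ and the mean $\mu_\tau=X_\tau\beta$, the bad dates of EGIC have logarithmic measure at least*
$$c\min\{D(m,\lambda_0),\ \log(T/T_0)\}.$$

*(b) Suppose that $m\ge C$. For every selection procedure there is such a mean for which its bad dates have logarithmic measure at least*
$$c\min\{(\log m)^2,\ \log(T/T_0)\}.$$

**Remark 4.1.** Take a constant penalty $\lambda$ above a large multiple of $\log m$, and assume (B3). Theorem 3.2(b) and (c) bound the logarithmic measure of the bad dates by $O(D(m,\lambda))$. Its worst-case order is therefore exactly $\min\{D(m,\lambda),\log(T/T_0)\}$. When $\lambda$ is of order $\log m$, the quantity $D(m,\lambda)$ is of order $(\log m)^2$, and by part (b) no procedure improves on this order for large $m$.

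## 5. Application to the Choice of Penalty

Zhang, Niu and Ang (2005) compared the penalties $\log\tau$ and $\sqrt\tau$ by simulation and found the first preferable for weak signals. Corollary 3.1 covers the first, and its conclusion fails for the second.

Indeed, in the setting of Theorem 4.1, let $\mu_t=x_{1t}+t^{-3/10}$. Then
$$a_\tau(\{1\})\sim\tfrac{100}{49}\tau^{2/5},\qquad a_\tau(\{2\})\sim\tau,\qquad B_\tau\sim\tfrac{45}{98}\tau^{2/5}.$$
With $\lambda_\tau=\sqrt\tau$, EGIC selects $\{1\}$ with probability tending to one, and its loss ratio tends to $49/9$. All large dates are exceptional. Covering them takes a number of doubling periods of order $\log\lambda_T$, as in Theorem 3.1(c).

With many stocks even $\log\tau$ is too large. Consider a sequence of problems indexed by the horizon $T$, with $m=m_T$ stocks and $T_0=\lceil\sqrt T\rceil$. Call a procedure *uniformly loss efficient at almost all dates* if
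$$\sup_\mu\ \frac1{\log T}\sum_{\tau=T_0}^T\frac{p_\tau(\eta)}\tau\to0\quad\text{for every }\eta>0, \tag{5.1}$$
where the supremum is over all mean sequences.

**Corollary 5.1.** *Assume (B1) and (B2), with $K$ independent of $T$.*

*(a) EGIC with $\lambda_\tau=\sqrt{\log\tau}$ satisfies (5.1) if $\log m=o(\sqrt{\log T})$.*

*(b) EGIC with $\lambda_\tau=\log\tau$ satisfies (5.1) if $m=o(\log T)$.*

*(c) In the setting of Theorem 4.2, let $m=o(\sqrt T)$. No procedure satisfies (5.1) unless $\log m=o(\sqrt{\log T})$. EGIC with $\lambda_\tau=\log\tau$ does not satisfy it unless $m=o(\log T)$.*

Thus the single penalty $\sqrt{\log\tau}$, which involves neither $m$ nor $K$, covers the whole attainable range.

## 6. Discussion

The separation condition excludes means whose misspecification is large enough to matter but too small for the criterion to detect. Under the design conditions above, such a state can persist only for a limited logarithmic time.

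Several limitations remain. Exceptional sets are small in logarithmic measure, which does not imply natural density zero. The result for many stocks needs Gaussian errors, a lower bound on their covariance, and (B2), none of which is needed for fixed $m$. The list of stocks is held fixed within each horizon, and short sales are allowed. The constants have not been optimized, so Corollary 5.1 compares orders of growth and does not calibrate the penalty in small samples.

## Appendix. Proofs of the Main Results

We omit the subscript $\tau$ when only one date is involved. Put $\operatorname{RSS}(v)=\|y-\hat\mu(v)\|^2$. For $v\subset w$ and $z=(H(w)-H(v))e$, Pythagoras' theorem gives
$$\operatorname{RSS}(v)-\operatorname{RSS}(w)=\|\mu(w)-\mu(v)+z\|^2,\qquad\|\mu(w)-\mu(v)\|^2=a(v)-a(w).$$
Hence
$$\tfrac12\{a(v)-a(w)\}-\|z\|^2\le\operatorname{RSS}(v)-\operatorname{RSS}(w)\le2a(v)+2\|z\|^2. \tag{A.1}$$

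We use two Gaussian bounds. Let $e$ be centered Gaussian with covariance at most $KI$, and let $\Pi$ be an orthogonal projection of rank at most $n$. Then $E\exp\{\|\Pi e\|^2/(4K)\}\le2^{n/2}$, so
$$P\{\|\Pi e\|^2>\zeta n\}\le\big(\sqrt2\exp\{-\zeta/(4K)\}\big)^n. \tag{A.2}$$
For the laws $P_\mu=N(\mu,I)$ and any event $\Omega$, the Cauchy–Schwarz inequality gives
$$P_\mu(\Omega)\le\{\exp(\|\mu-\mu_0\|^2)\,P_{\mu_0}(\Omega)\}^{1/2}. \tag{A.3}$$

The function $D$ is symmetric, increasing in each argument, and homogeneous of degree one. In particular, $D(m,s\lambda)\le sD(m,\lambda)$ for $s\ge1$. Also $D(m,\lambda)\ge\log(1+\max(m,\lambda))$ when $m,\lambda\ge1$.

### Proof of Lemma 3.1

The sum $B_\tau+a_\tau(v)$ is the minimum, over a fixed set of weight vectors, of a sum of $\tau$ squares. It is therefore nondecreasing. Taking $v=f$ shows that $B_\tau$ is nondecreasing, and hence so is $Q_\tau(v)$.

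Let $\beta_\tau$ be the weight vector of $\mu_\tau(f)$. For $\tau\le\tau'$,
$$B_{\tau'}\ge\|\mu_\tau-X_\tau\beta_{\tau'}\|^2=B_\tau+\|X_\tau(\beta_{\tau'}-\beta_\tau)\|^2. \tag{A.4}$$
Let $\gamma$ be the weight vector of $\mu_{\tau'}(v)$. Put $d_1=\|X_\tau(\beta_{\tau'}-\beta_\tau)\|$ and $d_2=\|X_\tau(\beta_{\tau'}-\gamma)\|$. Then $a_\tau(v)\le(d_1+d_2)^2$, and doubling gives $a_{\tau'}(v)\ge2d_2^2$. By (A.4) and the Cauchy–Schwarz inequality,
$$Q_{\tau'}(v)-4B_\tau\ge4d_1^2+2d_2^2\ge\tfrac43(d_1+d_2)^2\ge\tfrac43a_\tau(v).\qquad\square$$

### Proof of Theorem 3.1

By (A1), $E\|H(f)e\|^2=O(1)$. Comparing $\Phi(\check v)$ with $\Phi(f)$ and using (A.1) and (A2), we obtain
$$a(\check v)=O_p(\lambda_\tau). \tag{A.5}$$

*Step 1: a reduction.* Suppose that some fixed $S\in V$ satisfies
$$a(S)\to0,\qquad a(v)/\lambda_\tau\to\infty\ \text{ for all }v\not\supset S. \tag{A.6}$$
The statements in this step hold with probability tending to one. By (A.5), $\check v\supset S$. By (2.1), treating $v\supset S$ and $v\not\supset S$ separately,
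$$\tau L^*\ge B+\|H(S)e\|^2 .$$
If $\check v\ne S$, put $\Pi=H(\check v)-H(S)$. Apply Markov's inequality and (A2) to each of the finitely many possible $\Pi$. Together with (A.1), this gives
$$4\|\Pi e\|^2<\lambda_\tau\operatorname{tr}(\hat\Psi\Pi)\le\operatorname{RSS}(S)-\operatorname{RSS}(\check v)\le2a(S)+2\|\Pi e\|^2 .$$
Thus $\|\Pi e\|^2<a(S)$. Since $a(\check v)\le a(S)$, we conclude that
$$\tau L(\check v)\le\tau L^*+2a(S),\qquad\text{and }\check v=S\text{ if }a(S)=0. \tag{A.7}$$

*Step 2: part (a).* Let $\mu_\tau=X_\tau\beta$ for all $\tau$, and let $S$ be the support of $\beta$. Then $B=a(S)=0$, and the correct models are the supersets of $S$. Let $v\not\supset S$. Under (A3), condition (A.6) follows from $a(v)\ge\rho_\tau\min_{j\in S}\beta_j^2$. Under (3.2), it follows from $\tau R(v)=a(v)+O(1)$. Now (A.7) gives consistency and loss efficiency.

*Step 3: part (b).* By Step 2 we may assume that no model is correct. Under (3.2), taking $v=f$ gives $B/\lambda_\tau\to\infty$. By (A.5), $\tau L(\check v)=B+O_p(\lambda_\tau)$, while $\tau L^*\ge B$. This proves efficiency.

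Otherwise (A3) holds and $B_\tau\uparrow B_\infty<\infty$. By (A.4), $\beta_\tau$ is a Cauchy sequence, and its limit $\beta$ satisfies
$$\|X_\tau(\beta-\beta_\tau)\|^2\le B_\infty-B_\tau\to0 .$$
Here $B_\infty>0$, for otherwise $f$ would be correct. Let $S$ be the support of $\beta$. Then $a(S)\to0$, and for $v\not\supset S$,
$$a(v)^{1/2}\ge\rho_\tau^{1/2}\min_{j\in S}|\beta_j|-o(1).$$
So (A.6) holds. Efficiency follows from (A.7) and $\tau L^*\ge B_\tau\to B_\infty>0$.

*Step 4: part (c).* If $B_\tau$ is bounded, take $E=\emptyset$. Otherwise $B_\tau\to\infty$, and we take
$$E=\{\tau:\ B_\tau\ge1,\text{ and }\eta B_\tau/2<a_\tau(v)\le\lambda_\tau^2\text{ for some }v\}.$$
By (A.5), $P\{a(\check v)\le\lambda_\tau^2\}\to1$. Hence, outside $E$ and with probability tending to one,
$$\tau L(\check v)\le(1+\eta/2)B+\|H(f)e\|^2\le(1+\eta)B\le(1+\eta)\tau L^* .$$

Let $\tau_1$ be the first date in $E\cap[1,T]$, and let $\tau_{i+1}$ be the first one not before $\tau_i^+$. The periods $[\tau_i,\tau_i^+)$ cover $E\cap[1,T]$. Assign to each $\tau_i$ a model $v$ as in the definition of $E$, and put $\bar\lambda=\max_{\tau\le T}\lambda_\tau$. At a date assigned to $v$,
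$$4\le Q(v)\le9a(v)/\eta\le9\bar\lambda^2/\eta .$$
By Lemma 3.1, $Q(v)$ is multiplied by at least $1+\eta/27$ between successive dates assigned to $v$. Their number is therefore at most $1+(28/\eta)\log\{9\bar\lambda^2/(4\eta)\}$. For large $T$ this is at most $(60/\eta)\log\bar\lambda$. Summing over $v$ finishes the proof. $\square$

### Proof of Theorem 3.2

Write $S=S_\tau$ and $\zeta=\lambda_\tau/(4K)$. For $v\in V$, put
$$w=v\cup S,\qquad n_+=|v\setminus S|,\qquad n_-=|S\setminus v|,\qquad n=n_++n_- .$$

*Step 1: omitting a member of $S$ is costly.* Let $\beta$ be the weight vector of $\mu(S)$, and let $j\in S$. If $|S|\ge2$, move the weight $\beta_j$ to another member of $S$. By (B2) and Pythagoras' theorem,
$$a(S\setminus\{j\})\le a(S)+K\tau\beta_j^2 .$$
The definition of $S$ gives $a(S\setminus\{j\})\ge a(S)+u$, so $\tau\beta_j^2\ge u/K$. If $|S|=1$, then $\beta_j=1$ and the same bound follows from (B3). Consequently
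$$2a(v)+2a(S)\ge\|\mu(S)-\mu(v)\|^2\ge\frac\tau K\sum_{j\in S\setminus v}\beta_j^2\ge\frac{un_-}{K^2},$$
that is,
$$a(v)+a(S)\ge8K\lambda n_- . \tag{A.8}$$

*Step 2: part (a).* Let $\mathcal G$ be the event that, for all $v$,
$$\|(H(w)-H(S))e\|^2\le\zeta n\quad\text{and}\quad\|(H(w)-H(v))e\|^2\le\zeta n .$$
At most $m^n$ sets $v$ have a given value of $n$. By (A.2),
$$P(\mathcal G^c)\le2\sum_{n\ge1}q^n,\qquad q=\sqrt2\,m\exp\{-\lambda_\tau/(16K^2)\}.$$
Hence $P(\mathcal G^c)\le4q\le\alpha_\tau$, the bound being trivial if $q>1/2$.

Work on $\mathcal G$. Apply (A.1) to the pairs $(v,w)$ and $(S,w)$, and use $a(w)\le a(S)$. This gives
$$\operatorname{RSS}(v)-\operatorname{RSS}(S)\ge\tfrac12a(v)-\tfrac52a(S)-3\zeta n .$$
Passing through $w$ and using (B1), we also have
$$\lambda_\tau\operatorname{tr}\{\hat\Psi(H(v)-H(S))\}\ge4\zeta n_+-K\lambda_\tau n_- .$$
By (A.8), $a(v)/4\ge(K\lambda_\tau+4\zeta)n_--a(S)/4$. Combining these three bounds,
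$$\tau\{\Phi(v)-\Phi(S)\}\ge\tfrac14a(v)+\zeta n-\tfrac{11}4a(S).$$
Therefore
$$a(\check v)+4\zeta\,|\check v\,\triangle\,S|\le11a(S). \tag{A.9}$$
In particular, $\check v=S$ if $a(S)=0$.

Put $W=B+\|H(S)e\|^2$. Since $\|H(v)e\|^2\le\|H(w)e\|^2\le\|H(S)e\|^2+\zeta n$, it follows from (2.1) and (A.9) that
$$\tau L(\check v)\le W+11a(S).$$
Next, every $v$ satisfies $\|H(v)e\|^2\ge\|H(S)e\|^2-\zeta n_-$. To see this, apply the second inequality in $\mathcal G$ to $v\cap S$, or to a singleton in $S$ if $v\cap S$ is empty. With (A.8) we obtain
$$\tau L^*\ge W-a(S). \tag{A.10}$$
The last two displays prove (3.3).

*Step 3: part (b).* We may assume that $36K\theta/\eta<1$. Put $\delta=13\theta/\eta$ and $r=r(|S|)$. Then $\delta<1/4$ and $K\delta<13/36<1/\mathrm e$. By (3.3) and (A.10), $L(\check v)\le(1+\eta)L^*$ on $\mathcal G$ provided that
$$W\ge13a(S)/\eta=\delta(B+r). \tag{A.11}$$

Suppose that $|S|\ge2$. If (A.11) fails, then $\|H(S)e\|^2<\delta r$. By (B1) and Chernoff's bound, this has probability at most
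$$P(\chi^2_r\le K\delta r)\le(\mathrm eK\delta)^{r/2}\le6(K\theta/\eta)^{1/2}.$$

Suppose that $S=\{s\}$, so that $W=B$ is nonrandom. If (A.11) fails, then $B<m^{-2}$ and $a(S)\le2\theta m^{-2}<1/11$. Since $4\zeta\ge1$, (A.9) gives $\check v=S$ on $\mathcal G$. By (A.8), a model that omits $s$ has larger loss than $S$. Any other model $v\ne S$ satisfies
$$\tau L(v)\ge B+\min_{j\ne s}\|H(\{s,j\})e\|^2 .$$
Each term in the minimum is the square of a centered normal variable with variance at least $1/K$. The minimum is therefore below $2\theta m^{-2}$ with probability at most $(2K\theta)^{1/2}$. Outside this event, $S$ minimizes the loss. This proves (b).

*Step 4: part (c).* Among the dates with $\theta_\tau>\varepsilon$, let $\tau_1$ be the first, and let $\tau_{i+1}$ be the first not before $K\tau_i$. The intervals $[\tau_i,K\tau_i)$ cover all these dates, and each has logarithmic measure at most $1+\log K$. It suffices to count the $\tau_i$.

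Information doubles from each $\tau_i$ to the next. At a date $\tau_i$, write $a=a(S)$ and $k=|S|$. The inequality $\theta>\varepsilon$ and a comparison of $S$ with $f$ give
$$\varepsilon\{B+r(k)\}<a\le um. \tag{A.12}$$

First count the dates with $a\le u$ and a given value of $k$. The function
$$g_\tau=\min_{|v|\le k}Q_\tau(v)$$
is nondecreasing. At such a date, $S$ minimizes $a(v)$ over $|v|\le k$. Hence $g=4B+a$, and
$$\varepsilon r(k)<g\le5a/\varepsilon\le5u/\varepsilon .$$
By Lemma 3.1, $g$ increases by at least $a/3\ge\varepsilon g/15$ by the next $\tau_i$. Put $U=5u/\varepsilon^2$. If there are any such dates, then $U/r(k)>5$, and their number is at most
$$1+\frac{16}\varepsilon\log\frac U{r(k)}\le\frac{17}\varepsilon\log\Big(1+\frac U{r(k)}\Big).$$
Summing over $k$, the number of dates with $a\le u$ is at most
$$\frac{17}\varepsilon\{\log(1+Um^2)+D(m,U)\}\le\frac{68}\varepsilon D(m,U)\le\frac{340}{\varepsilon^3}D(m,u).$$

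For the dates with $a>u$, use the nondecreasing function
$$F_\tau=\min_{v}\{Q_\tau(v)+\tfrac43u|v|\}.$$
By Lemma 3.1 and the definition of $S$,
$$F_{\tau_{i+1}}\ge4B+\tfrac43\min_v\{a(v)+u|v|\}=4B+\tfrac43(a+uk)\ge F_{\tau_i}+a/3 .$$
By (A.12), $B<a/\varepsilon$ and $k<1+a/\varepsilon$. Evaluating the minimand of $F$ at $S$ and at $f$ gives, respectively,
$$F_{\tau_i}\le8ua/\varepsilon,\qquad F_{\tau_i}\le6um/\varepsilon .$$
Averaging the bounds $a\ge\varepsilon F_{\tau_i}/(8u)$ and $a>u$, we get
$$a\ge\frac{\varepsilon}{16u}\Big(F_{\tau_i}+\frac{8u^2}\varepsilon\Big).$$
So $F+8u^2/\varepsilon$ is multiplied by at least $1+\varepsilon/(48u)$ between successive dates of this kind. At these dates it lies between $8u^2/\varepsilon$ and $(1+m/u)\,8u^2/\varepsilon$. Their number is at most
$$1+\frac{49u}\varepsilon\log\Big(1+\frac mu\Big)\le\frac{50}\varepsilon D(m,u).$$
Since $D(m,u)\le16K^3D(m,\lambda)$, part (c) follows. $\square$

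### Proof of Theorem 4.1

Let $q_\tau\to0$ be the probability of not selecting $\{1\}$ when $\mu_t=x_{1t}$. Put $\tau_0=0$, and choose $\tau_k\ge k\max(\tau_{k-1},k!)$ with $q_{\tau_k}\le\exp(-4\cdot k!)$. Let $\mu_t=x_{1t}+\nu_t$, where
$$\nu_t=c_k=(k!/\tau_k)^{1/2}\quad\text{for }\tau_{k-1}<t\le\tau_k .$$
At date $\tau_k$ we have $(1-1/k)\,k!\le\|\nu\|^2\le2\cdot k!$. By (A.3), the procedure selects $\{1\}$ with probability at least $1-\exp(-k!)$, and then $\tau L(\check v)=\|\nu\|^2$. On the other hand,
$$B\le\|\nu-c_kl\|^2\le\sum_{t\le\tau_{k-1}}(\nu_t^2+c_k^2)\le3(k-1)!\,.$$
Thus $\tau L^*\le3(k-1)!+O_p(1)$, and the loss ratio diverges along $\tau_k$.

It remains to show that $B_\tau=\min_c\sum_{t\le\tau}(\nu_t-c)^2$ diverges. Since $\nu_t\to0$, the entries of block $k$ can be paired with distinct later entries that are at most $c_k/2$. Each pair contributes at least $c_k^2/8$, whatever $c$ is. Hence $\lim B_\tau\ge(1-1/k)\,k!/8$ for every $k$. $\square$

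### Proof of Theorem 4.2

We build a portfolio whose weights reach the detection limit in successive batches.

*Step 1: construction.* Let $A=5000$. Fix a real number $\sigma\ge1$ and an integer $\bar N\in[2,m]$. Start from $N_0=1$ and $t_0=T_0$, and define
$$n_i=\lceil N_i/\sigma\rceil,\qquad N_{i+1}=N_i+n_i,\qquad w_i=2\sigma n_i/N_i\ge2,$$
$$t_{i+1}=Aw_it_i,\qquad b_i=\{A\sigma/(w_it_i)\}^{1/2}.$$
Let $J$ be the largest index with $N_J\le\bar N$. We use the stages $i=0,\dots,J-1$. Since $n_i\le N_i$, we have $N_J\ge\max(2,\bar N/2)$ and $n_{i+1}\le2n_i$. Also $b_{i+1}\le b_i/100$. Therefore
$$\sum_{k>i}n_kb_k\le\frac{n_ib_i}{49},\qquad\sum_{k>i}n_kb_k^2\le\frac{n_ib_i^2}{4900}. \tag{A.13}$$

Take disjoint sets $M_i\subset\{2,\dots,m\}$ with $|M_i|=n_i$. Put $\beta_j=b_i$ on $M_i$, put $\beta_1=1-\sum_in_ib_i$, and set the other weights to zero. For large $C$ we have $b_0^2=A/(2T_0)\le1/16$, so $\beta_1\ge1/2>b_0$.

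Fix a date $\tau$ in the window $[t_i,w_it_i)$, and put $h=\tau n_ib_i^2$. Then
$$AN_i/2\le h<A\sigma n_i . \tag{A.14}$$
Let $S=\{1\}\cup M_0\cup\dots\cup M_{i-1}$ and $S'=S\cup M_i$. To approximate the mean in model $S'$, spread the omitted weight evenly over $M_i$. In model $S$, spread it evenly over $S$, which has $N_i\ge n_i$ members. By (A.13),
$$a(S')\le2h\Big(\frac1{4900}+\frac1{49^2}\Big)\le\frac h{500},\qquad a(S)\le2h\Big(1+\frac1{4900}+\frac{50^2}{49^2}\Big)\le5h .$$
Moreover $E\|H(S')e\|^2\le2N_i\le4h/A$. By Markov's inequality,
$$P\{\tau L^*\le h/100\}\ge7/8. \tag{A.15}$$

*Step 2: length of the windows.* We claim that
$$\log w_i\ge\frac13\int_{N_i}^{N_{i+1}}\log(1+\sigma/x)\,dx .$$
If $N_i\le\sigma$, then $n_i=1$ and $w_i\ge1+\sigma/N_i$. If $N_i>\sigma$, the integral is at most $n_i\sigma/N_i\le2<3\log2$. This proves the claim.

The integral of $\log(1+\sigma/x)$ over $[0,1]$ is at most $1+\log(1+\sigma)\le5\log(1+\sigma/2)$. It is therefore at most five times the integral over $[1,2]$, and
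$$\sum_{i<J}\log w_i\ge D(N_J,\sigma)/18\ge D(\bar N,\sigma)/36 .$$
On the logarithmic scale the windows start at $\log T_0$, have length at least $\log2$, and are separated by gaps of length $\log A$. So either they all end before $T$, or they fill at least the fraction $\log2/\log(2A)$ of $[\log T_0,\log T]$. In both cases they fill a length of at least $\log2$. Passing from lengths to sums of $1/\tau$ loses at most $\sum_i1/t_i\le2/T_0$. Hence the dates in the windows and in $[T_0,T]$ have logarithmic measure at least
$$c'\min\{D(\bar N,\sigma),\ \log(T/T_0)\}, \tag{A.16}$$
where $c'>0$ is absolute.

*Step 3: part (a).* Take $\bar N=m$ and $\sigma=\lambda_0/(20A)$, which is at least one for large $C$. By (A.2) and a union bound, with probability at least $7/8$,
$$\|(H(v\cup S)-H(S))e\|^2\le\lambda_0|v\setminus S|/8\quad\text{for all }v .$$
On this event, suppose that $\check v$ omits fewer than $n_i/4$ members of $S'$. Then $d=|\check v|-N_i>3n_i/4$ and $|\check v\setminus S|\le4d/3$. Since $\Phi(\check v)\le\Phi(S)$, inequalities (A.1) and (A.14) give
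$$\lambda_0d\le\operatorname{RSS}(S)-\operatorname{RSS}(\check v\cup S)\le10h+\frac{\lambda_0d}3<\frac{\lambda_0n_i}2+\frac{\lambda_0d}3 .$$
This says that $d<3n_i/4$, a contradiction.

Thus $\check v$ omits at least $n_i/4$ stocks whose weights are at least $b_i$. By orthogonality, $\tau L(\check v)\ge h/8$. With (A.15), $p_\tau(1)\ge3/4$ at every date counted in (A.16). Finally, $D(m,\sigma)\ge D(m,\lambda_0)/(20A)$.

*Step 4: part (b).* Take $\bar N=g=\lfloor\sqrt m\rfloor$ and $\sigma=(\log g)/(8A)$, which is at least one for large $C$. The set $\{2,\dots,m\}$ contains $g-1$ disjoint groups of size $g$. Assign $n_i$ groups to stage $i$, and form $M_i$ by choosing one stock from each of its groups, uniformly and independently. The weight $\beta_1$ does not depend on these choices.

Fix a date in window $i$, condition on the $M_k$ with $k\ne i$, and write $n=n_i$. Let $\mu_M$ be the mean when $M_i=M$. Let $\mu_0$ be the vector obtained by setting the weights of stage $i$ to zero. By (A.14),
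$$\exp(\|\mu_M-\mu_0\|^2)\le\exp(2h)\le g^{n/4}.$$
Let $\Omega_M=\{\|\hat\mu(\check v)-\mu_M\|^2<h/8\}$. If $M$ and $M'$ differ in $d$ groups, then $\|\mu_M-\mu_{M'}\|^2\ge dh/n$. So $\Omega_M$ and $\Omega_{M'}$ can both occur only if $d<n/2$. Consequently at most $2^ng^{n/2}$ of these $g^n$ events occur together. By (A.3) and Jensen's inequality,
$$g^{-n}\sum_MP_{\mu_M}(\Omega_M)\le\big(g^{n/4}\,2^ng^{-n/2}\big)^{1/2}=(2g^{-1/4})^{n/2}\le\tfrac18$$
for large $C$.

Together with (A.15), this shows that the average of $p_\tau(1)$ over the random sets is at least $3/4$. Each date counted in (A.16) is therefore bad for at least half of the choices. Some one choice then makes the bad dates carry at least half of the measure (A.16). Finally, $D(g,\sigma)\ge\sigma\log(1+g/\sigma)$, which is at least a constant multiple of $(\log m)^2$. $\square$

### Proof of Corollary 5.1

Take $\lambda=\lambda_T$. In (a),
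$$D(m,\lambda)\le\lambda\{1+\log(1+m)\}=o(\log T).$$
In (b), $D(m,\lambda)=\lambda D(m/\lambda,1)=o(\log T)$. In both cases (B3) holds for large $T$, and $\max_\tau\alpha_\tau\to0$. By Theorem 3.2, for $\eta\le1$ the left side of (5.1) is at most
$$\frac{C_KD(m,\lambda)}{\varepsilon^3\log T}+6(K\varepsilon/\eta)^{1/2}+\max_\tau\alpha_\tau .$$
Let $T\to\infty$ and then $\varepsilon\to0$.

For (c), property (5.1) forces the logarithmic measure of the bad dates to be $o(\log T)$, uniformly in the mean. Theorem 4.2(b) then gives $(\log m)^2=o(\log T)$. For $\lambda_\tau=\log\tau$, Theorem 4.2(a) now applies with $\lambda_0=\frac12\log T$. It gives $D(m/\lambda_0,1)\to0$, that is, $m=o(\log T)$. $\square$
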